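# Lower Bounds for Riemannian Hamiltonian Monte Carlo in a Constrained Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Riemannian Hamiltonian Monte Carlo (CRHMC) mixes in sublinearly many steps on benchmark polytopes. We show that no fixed step size and momentum achieve this in general. We study uniform sampling with the log-barrier and one filtered implicit midpoint step per iteration, where a step may change each slack by a factor of at most 3. For large dimension $k$ and $8k\le m\le \exp(k^{1/5})$, we describe the cube by at most $m$ sparse, partly redundant inequalities so that *every* step size and momentum need $\widetilde\Omega(m^{3/4}k^{1/2})$ steps from a warm start. For $m=8k$ this is $\widetilde\Omega(k^{5/4})$.

Without momentum, and in the same range, the worst-case relaxation time at the best step size is $\widetilde\Theta(mk^{3/4})$. This lower bound also holds for mixing from the analytic center. The upper bound holds on every bounded polytope and improves the known $mk^3$ rate for uniform sampling.

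## 1 Introduction

**Sparse Polytopes Can Be Sampled in Practice.** Metabolic networks and linear programs give large polytopes $\{Ax=b,\ l\le x\le u\}$ with sparse $A$. Kook, Lee, Shen and Vempala [9] designed CRHMC for them. One step costs a few sparse Cholesky factorizations, and in their experiments the number of steps per effective sample grows sublinearly with the dimension. Their implementation starts at the analytic center and uses momentum about $1-h$, where $h$ is the step size.

The proved rate is much slower. With $m$ inequalities, dimension $k$ and no momentum, the chain reaches accuracy $\epsilon$ from a $\Lambda$-warm start in $O(mk^3\log^3(\Lambda/\epsilon))$ steps [9, 10]. Both papers expect this to be improvable.

**Problem Description.** We consider the uniform distribution $\pi$ on a bounded polytope. The chain is Algorithm 2 of [9] with the log-barrier, a fixed step size $h>0$ and a fixed momentum $\beta\in[0,1]$.

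Its implicit equation can have several solutions, or none. We use the exact solution that changes every slack by a factor of at most 3, and reject when there is none. This solution is unique, and the rule includes every step covered by the solver guarantee in [9, Appendix C.2].

The initial velocity has its equilibrium Gaussian law. The *mixing time* is the first time that the position is within total variation $1/4$ of $\pi$. For $\beta=0$ the positions form a reversible chain, whose inverse spectral gap is the *relaxation time*.

**What Is Known.** With exact Hamiltonian dynamics, the rate is $\widetilde O(mk^{2/3})$ for the log-barrier [13] and $\widetilde O(m^{1/3}k^{4/3})$ for a Lewis-weight barrier [5]. A recent non-Hamiltonian sampler needs only $\widetilde O(m)$ iterations [6]. For discretized CRHMC, we know of no published lower bound and no published improvement of $mk^3$.

The closest lower bounds are Euclidean. Lee, Shen and Tian [12] treat Metropolized chains with full velocity refreshment, and Bou-Rabee [2] treats unadjusted kinetic Langevin schemes. Velocity flips at rejections are known to cause backtracking [18], and recent acceleration results change the filter to limit them [3, 17]. In our setting the chain is nonreversible, and we cannot design a rough potential: we choose only linear inequalities.

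> **Question.** How far can the mixing rate of CRHMC be improved? In particular, can tuning make it sublinear on all sparse polytopes?

**Our Answer.** In the first two theorems, $k$ is sufficiently large and $8k\le m\le\exp(k^{1/5})$.

**Theorem 1 (Every tuning).** *There are a description of $(0,1)^k$ by at most $m$ inequalities and a $16$-warm start such that, for all $h>0$ and $\beta\in[0,1]$, the mixing time is*
$$\Omega\big(m^{3/4}k^{1/2}/\log^{3/4}m\big).$$
*If $\beta=1-h$, it is $\Omega(mk^{1/4}/\log m)$.*

**Theorem 2 (Analytic center).** *There is a $k$-dimensional polytope with at most $m$ inequalities on which the following hold for every $h>0$.*

1. *If $\beta=0$, the relaxation time is $\Omega(mk^{3/4}/\log^{1/2}m)$, and the mixing time from the analytic center is $\Omega(mk^{3/4}/\log^{3/2}m)$.*
2. *If $h\le1$ and $\beta=1-h$, the mixing time from the analytic center is $\Omega(mk^{3/8}/\log^{5/4}m)$.*

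**Theorem 3 (Matching upper bound).** *There is a constant $c_1>0$ such that, on every bounded $k$-dimensional polytope with $m$ inequalities, the chain with $\beta=0$ and $h=c_1k^{-3/8}$ has relaxation time $O(mk^{3/4})$. Its lazy version reaches total variation $\epsilon\le1/2$ from a $\Lambda$-warm start in $O(mk^{3/4}\log(\Lambda/\epsilon))$ steps.*

For $m=\Theta(k)$, every tuning therefore needs polynomially more iterations than the sampler of [6] in the worst case. Without momentum, the sharp relaxation exponent $3/4$ exceeds the exponent $2/3$ known for exact dynamics.

Both instances have banded constraint matrices and use redundant inequalities. The lower bounds do not cover other barriers, adaptive parameters, or several integrator steps per filter. We do not prove that Theorem 1 is tight.

Section 2 puts the integrator in closed form. Section 3 gives the instances and deduces Theorems 1 and 2. The lemmas and Theorem 3 are proved in the Appendix.

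## 2 Algorithm: One Step of CRHMC

### 2.1 Basics

By [9, Appendix D], we may work in coordinates on the affine hull of the polytope. Let $\mathcal M=\{x\in\mathbb R^k:s_i(x)>0,\ i\le m\}$, where the slack $s_i$ is affine with gradient $a_i$. Let $A_x$ have rows $a_i^\top/s_i(x)$, and set
$$g=A_x^\top A_x,\qquad V=\tfrac12\log\det g,\qquad H(x,v)=V(x)+\tfrac12v^\top g^{-1}v.$$
Let $P=A_xg^{-1}A_x^\top$, and let $\sigma$ be its diagonal, the vector of leverage scores. Then $\nabla V=-A_x^\top\sigma$ and $\|\sigma\|\le\sqrt k$.

Scalar operations on vectors act entrywise. Unmarked norms are Euclidean or operator norms. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants. We write $\gamma=1-\beta$.

> **One iteration from $(x,v)$.**
>
> **Step 1.** Replace $v$ by $\sqrt\beta\,v+\sqrt\gamma\,z$, with $z\sim\mathcal N(0,g(x))$.
>
> **Step 2.** With $\bar x=(x+x')/2$ and $\bar v=(v_{1/3}+v_{2/3})/2$, solve
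> $$v_{1/3}=v-\tfrac h2\nabla V(x),\qquad x'=x+hg(\bar x)^{-1}\bar v,$$
> $$v_{2/3}=v_{1/3}+\tfrac1{2h}Dg(\bar x)[x'-x,x'-x],\qquad v'=v_{2/3}-\tfrac h2\nabla V(x')$$
> for an *admissible* $x'$, meaning $\frac13\le s_i(x')/s_i(x)\le3$ for all $i$. If one exists, the step *succeeds* and $\Delta=H(x',v')-H(x,v)$. Otherwise $\Delta=\infty$.
>
> **Step 3.** Move to $(x',v')$ with probability $\min(1,e^{-\Delta})$. Otherwise move to $(x,-v)$.

### 2.2 A Closed Form for the Implicit Step

As is usual for variational integrators [15], we parametrize a step by its endpoints. Put
$$r=A_x(x'-x),\qquad \tilde r=\frac r{1+r}=A_{x'}(x'-x),\qquad q(r)=\frac{8r(1+r)}{(2+r)^3}=r-\frac{r^2}2+O(r^4).$$
Admissibility means $r\in[-\frac23,2]^m$. Write $P',\sigma'$ for the values of $P,\sigma$ at $x'$.

**Lemma 4.** *The equations of Step 2 are equivalent to*
$$hv=A_x^\top\big(q(r)-\tfrac{h^2}2\sigma\big),\qquad hv'=A_{x'}^\top\big(q(r)+\tfrac{h^2}2\sigma'\big).\tag{2.1}$$
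*They have at most one admissible solution. The map $(x,v)\mapsto(x',-v')$ is a volume-preserving involution of the set where the step succeeds.*

Hence $\mu\propto e^{-H}$ is stationary, and its position marginal is $\pi$. Let $\zeta=A_xg^{-1}v$, and define $\zeta'$ likewise. If $v\sim\mathcal N(0,g)$, then $\zeta\sim\mathcal N(0,P)$. With
$$b=r-q(r)+\tfrac{h^2}2\sigma,\qquad b'=q(r)-\tilde r+\tfrac{h^2}2\sigma',$$
the equations (2.1) become
$$h\zeta=r-Pb,\qquad h\zeta'=\tilde r+P'b'.\tag{2.2}$$

### 2.3 The Energy Error

**Lemma 5.** *Suppose the step succeeds, and let $B=\|r\|_4^2+h^2\sqrt k$. Then $\|b\|,\|b'\|\lesssim B$, and*
$$2h^2\Delta=\sum_i\chi(r_i)+\|P'b'\|^2-\|Pb\|^2+2h^2\Gamma,\tag{2.3}$$
*where $\chi(r)=(r-\tilde r)(r+\tilde r-2q(r))=O(|r|^5)$. For every index $j$,*
$$|\Gamma|\lesssim\|r\|_\infty^3+\max_{i\ne j}|r_i|\cdot\sqrt k\,\|r\|_4^2.$$
*Moreover, $h^2|\Delta|\lesssim\|r\|_\infty B^2$.*

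**Lemma 6.** *Let $\kappa=h^2\sqrt k$ and $X=1+k^{-1/4}\|\zeta\|_4$, and assume $\kappa=O(1)$. The step succeeds if $h\|\zeta\|_\infty+\kappa X^2\le c$. Whenever it succeeds,*
$$\|r-h\zeta\|\lesssim\kappa X^2,\qquad B\lesssim\kappa X^4.$$
*For every $x$, with $v\sim\mathcal N(0,g(x))$,*
$$\mathbb E\big[|\Delta|;\,\Delta<\infty\big]\lesssim h^3k\sqrt{\log 2k}+h^4k^{3/2}.\tag{2.4}$$

The last term is the source of the step size $k^{-3/8}$. We show in Section 3.3 that it is attained.

## 3 Hard Instances

### 3.1 Setting

We use three building blocks.

- The *heavy interval* $I_M$ is $0<u<1$, with each inequality repeated $M=\lfloor m/4\rfloor$ times.
- The *coupled cube* $\mathcal C$ is $(\tau,y)\in(0,1)^{1+\ell}$, with the additional inequalities $\tau+y_j>0$ for $j\le\ell=\lfloor k/2\rfloor$.
- The *frustum* $\mathcal F$ is given by $\tau>0$, by $|y_j|<1+\tau$ for $j\le n=k-2$, and by $2n$ copies of $\tau<1$.

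The instances are
$$\mathcal M_1=I_M\times(0,1)^{k-\ell-2}\times\mathcal C,\qquad \mathcal M_2=I_M\times\mathcal F.$$
Each has at most $m$ inequalities. On a product, Steps 1 and 2 act separately on the factors and the energy errors add. The factors interact only through the filter.

Using redundancy to slow a barrier method goes back to work on interior-point methods [4]. Pairing a slow coordinate with many coordinates that limit the step size is standard in sampling lower bounds [12].

**Sparsity.** Take the slacks as variables and link consecutive ones. Repeated slacks are set equal. In $\mathcal C$, the slacks $z_j=\tau+y_j$ satisfy $z_{j+1}-y_{j+1}=z_j-y_j$. In $\mathcal F$, consecutive pairs of side slacks have equal sums. This writes both instances as $\{Ax=b,\ x\ge0\}$ with constant bandwidth and entries of $A$ in $\{0,\pm1,\pm2\}$. Each Cholesky factorization then takes $O(m)$ time.

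### 3.2 Super-linear Mixing Rate for Every Momentum

There are three obstacles on $\mathcal M_1$, and no tuning avoids them all.

**Frequent Refreshment Slows the Heavy Interval.** The coordinate $u$ moves about $h/\sqrt m$ per step and forgets its direction after $1/\gamma$ steps.

**Lemma 7.** *On $\mathcal M_1$ or $\mathcal M_2$, start at any point and let $h\le1$. If $T\le m^2$ and $T\le c\gamma m/(h^2\log m)$, then $|u_T-u_0|\le0.1$ with probability at least $0.99$.*

For the other two obstacles we use the following inequality, in the spirit of the resolvent estimates of Kipnis and Varadhan [8]. Let $\mathsf O$ be the operator of Step 1 on $L^2(\mu)$.

**Lemma 8.** *Let $F\in L^2(\mu)$ have mean zero and satisfy $F(x,-v)=F(x,v)$. Let $F_t$ be its value along the stationary chain. For $T\ge1$,*
$$\mathbb E(F_T-F_0)^2\lesssim\|F\|_{L^2}\sqrt T\,\big(\langle F,(I-\mathsf O)F\rangle+Q_T(F)\big)^{1/2},$$
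*where*
$$Q_T(F)=\mathbb E_\mu\left[\frac{(F(x',v')-F(x,v))^2\,e^{-\Delta}}{1-e^{-\Delta}+1/T};\ 0\le\Delta<\infty\right].$$

**Long Steps Reverse the Heavy Interval.** The denominator in $Q_T$ is essentially the rejection probability. The plain cube factor produces energy errors of order $h^3\sqrt k$, as in Langevin scaling limits [19]. Each resulting rejection reverses the velocity of $u$.

**Lemma 9.** *There is a constant $h_0\in(0,1]$ with the following properties for the stationary chain on $\mathcal M_1$. If $h\ge h_0$, a step succeeds with probability at most $e^{-ck}$. If $h\le h_0$ and $T\le m^2$, then*
$$\mathbb E(u_T-u_0)^2\lesssim\Big(\frac{T\log m}{mh\sqrt k}\Big)^{1/2}+m^2e^{-ck}.$$

**Rare Refreshment Freezes the Coupled Cube.** The extra inequalities of $\mathcal C$ do not change $\pi$, but they make $\frac12\log\det g$ vary by $\Omega(k)$ as $\tau$ crosses its range. Refreshment changes the energy by only about $\sqrt{\gamma k}$ per step. Slow exploration of energy levels is a known failure mode of HMC [1]. Here the barrier creates it for a uniform target.

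**Lemma 10.** *For the stationary chain on $\mathcal M_1$,*
$$\mathbb E(\tau_T-\tau_0)^2\lesssim\Big(\frac{T\gamma}k+\frac{Th^3}{\sqrt k}\Big)^{1/2}+\frac1k.$$

**Proof of Theorem 1.** Start from $\pi$ conditioned on $u,\tau\le1/4$. Every event for this chain has at most 16 times its stationary probability. If $h\ge h_0$, then with probability $1-o(1)$ the chain does not move for $m^2$ steps. So assume $h\le h_0$, and put
$$T_1=\frac{\gamma m}{h^2\log m},\qquad T_2=\frac{mh\sqrt k}{\log m},\qquad T_3=\min\Big(\frac k\gamma,\frac{\sqrt k}{h^3}\Big).$$
Let $T\le c\min(m^2,\max_iT_i)$. By Lemmas 7, 9 and 10 and Markov's inequality, one of the events $\{u_T\le1/2\}$ and $\{\tau_T\le1/2\}$ has probability at least $0.9$. Each has probability $1/2$ under $\pi$, so the chain has not mixed.

If $T_3=k/\gamma$, then $T_1T_2^2T_3=m^3k^2/\log^3m$. Otherwise $T_2^3T_3=m^3k^2/\log^3m$. In both cases
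$$\max_iT_i\ge m^{3/4}k^{1/2}/\log^{3/4}m.$$
If $\gamma=h$, then $T_1T_2=m^2\sqrt k/\log^2m$, which gives the second claim. ∎

### 3.3 CRHMC from the Analytic Center

The analytic center of $\mathcal F$ has $y=0$ and $\frac1\tau+\frac{2n}{1+\tau}=\frac{2n}{1-\tau}$. Hence $\tau=\tau_*=(4n+1)^{-1/2}$, close to the narrow end. The side facets push $\tau$ outward with a force of order $\sqrt n$ in the local norm. The nearby facet $\tau>0$ changes the metric rapidly in that same direction. Together they make the integrator gain energy.

**Lemma 11.** *Take a step on $\mathcal F$ from its analytic center, with $h\ge n^{-3/8}$ and $v\sim\mathcal N(0,g)$. Except with probability $\exp(-cn^{2/9})$, either the step fails, or $h\lesssim n^{-1/4}$ and $\Delta\ge ch^4n^{3/2}$.*

**Proof of Theorem 2.** Use $\mathcal M_2$, and let $h_*=Ck^{-3/8}\log^{1/4}m\le1$ with $C$ large.

*Case $h\ge h_*$.* When $h\lesssim n^{-1/4}$, the heavy interval contributes at most 1 to $|\Delta|$, except with probability $m^{-4}$; see (B.1). With Lemma 11 and $\log m\le k^{1/5}$, this shows that the acceptance probability at the center is at most $m^{-3}$.

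A chain that always rejects keeps the velocity law $\mathcal N(0,g)$, and it agrees with CRHMC until the first acceptance. So for every $\beta$, CRHMC stays at the center for $m^2$ steps with probability at least $1-1/m$.

For $\beta=0$, the acceptance probability at $x$ is $\int\min(p_x(y),p_y(x))\,dy$, where $p_x$ is the proposal density (A.1). It is continuous in $x$ by dominated convergence. Testing with the indicator of a small ball around the center gives spectral gap $O(m^{-3})$.

*Case $h\le h_*$.* The center has $u=1/2$. By Lemma 7, the mixing time is $\Omega(\min(m^2,\gamma m/(h^2\log m)))$. Taking $\gamma=1$ and $\gamma=h$ gives the two mixing bounds. For $\beta=0$, the test function $u$ and (B.2) give spectral gap $O(h_*^2/m)$. ∎

## A Deferred Details of Section 2

We use two elementary facts.

**Rescaling rows.** Multiply the rows of a rank-$k$ matrix by $e^{\lambda d_i}$, and let $D=\operatorname{diag}(d)$. The projection onto its range satisfies $\dot P=(I-P)DP+PD(I-P)$. Therefore
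$$\|\dot P\|\le2\|d\|_\infty,\qquad \|\dot\sigma\|\le\|\dot P\|_F\le2\min\big(\sqrt k\|d\|_\infty,\|d\|\big).\tag{R}$$

**Gaussian norms.** For $\zeta\sim\mathcal N(0,P)$ and $p\ge2$, we have $\mathbb E\|\zeta\|_p^p\le p^{p/2}\sum_i\sigma_i^{p/2}\le kp^{p/2}$. The norms $\|\zeta\|_4$ and $\|\zeta\|_\infty$ are 1-Lipschitz functions of a standard Gaussian. By Gaussian concentration, $X$ has bounded moments of each fixed order and $\mathbb E\|\zeta\|_\infty^2\lesssim\log2k$. For large $k$,
$$\Pr\big(X>4\ \text{ or }\ \|\zeta\|_\infty>k^{1/9}\big)\le\exp(-ck^{2/9}).\tag{G}$$

### A.1 Proof of Lemma 4

Let $\bar s=s(\bar x)$ and $\delta=r/(2+r)$. Then $s(x)=\bar s(1-\delta)$, $s(x')=\bar s(1+\delta)$ and $q=2\delta(1-\delta^2)$. The two midpoint equations read
$$h\bar v=\sum_i\frac{2\delta_ia_i}{\bar s_i},\qquad h(v_{2/3}-v_{1/3})=-\sum_i\frac{4\delta_i^2a_i}{\bar s_i}.$$
These are equivalent to $hv_{1/3}=A_x^\top q$ and $hv_{2/3}=A_{x'}^\top q$, which gives (2.1).

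Admissibility means $|\delta_i|\le1/2$. In this range
$$q'(r)=\frac{4(1-3\delta^2)}{(2+r)^2}\in\Big[\frac1{16},\frac94\Big].$$
So $x'\mapsto v$ is strictly monotone on the convex set of admissible points, and hence injective. Its Jacobian determinant is $h^{-k}J$, where
$$J=\det\big(A_x^\top\operatorname{diag}(q'(r))A_x\big)=\det\sum_i\frac{1-3\delta_i^2}{\bar s_i^2}a_ia_i^\top.$$
Swapping $x$ and $x'$ preserves $J$ and negates $q$. In the coordinates $(x,x')$, the map $(x,v)\mapsto(x',-v')$ is therefore this swap, and it preserves volume. ∎

In particular, for $\beta=0$ the proposal density at an admissible $x'$ is
$$p_x(x')=(2\pi h^2)^{-k/2}\,J\,e^{-H(x,v)}.\tag{A.1}$$

### A.2 Proof of Lemma 5

The kinetic energy is $\frac12\|\zeta\|^2$. Square (2.2) and use $Pr=r$ and $P'\tilde r=\tilde r$. This gives (2.3) with
$$\Gamma=V(x')-V(x)+\tfrac12(\sigma\cdot r+\sigma'\cdot\tilde r).$$
Let $U(\lambda)=V(x+\lambda(x'-x))$. Then $\Gamma$ is the trapezoid-rule error for $\int_0^1U'$, so $|\Gamma|\le\sup|U'''|/12$.

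Let $\Pi$ be the projection at the intermediate point, and let $D=\operatorname{diag}(r/(1+\lambda r))$. Differentiating gives
$$U'''=\operatorname{tr}\Big(D\big[-12\,D\Pi D+18\,\Pi D^2\Pi-8\,(\Pi D\Pi)^2\big]\Big).$$
The matrices $D\Pi D$, $\Pi D^2\Pi$ and $(\Pi D\Pi)^2$ are positive semidefinite. Each has norm $O(\|r\|_\infty^2)$ and trace at most $\operatorname{tr}(\Pi D^2)\lesssim\sqrt k\|r\|_4^2$. Separating the $j$th diagonal entry proves the bound on $\Gamma$.

The expansion of $q$ gives $\|b\|,\|b'\|\lesssim B$, the bound on $\chi$, and
$$b'-b=O(|r|^3)+\tfrac{h^2}2(\sigma'-\sigma).\tag{A.2}$$
By (R), $\|P'-P\|\lesssim\|r\|_\infty$ and $\|b'-b\|\lesssim\|r\|_\infty B$. Substituting into (2.3) gives $h^2|\Delta|\lesssim\|r\|_\infty B^2$. ∎

### A.3 Proof of Lemma 6

Extend $q$ outside $[-\frac23,2]$ by its tangent lines. Then $\frac1{16}\le q'\le\frac94$ and $|q(r)-r|\lesssim r^2$ on all of $\mathbb R$. The first equation of (2.1) says
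$$Pq(r)=r^\circ:=h\zeta+\tfrac{h^2}2P\sigma,\qquad r\in\operatorname{range}P.$$
This is the optimality condition of a strongly convex function, so it has a unique solution. The step succeeds exactly when that solution is admissible. (Gradient descent converges to it at a universal linear rate, using one factorization at $x$.)

Since $r-r^\circ\in\operatorname{range}P$,
$$\tfrac1{16}\|r-r^\circ\|^2\le\langle r-r^\circ,q(r)-q(r^\circ)\rangle=\langle r-r^\circ,r^\circ-q(r^\circ)\rangle.$$
Hence $\|r-r^\circ\|\lesssim\|r^\circ\|_4^2\lesssim\kappa X^2$. It follows that $\|r-h\zeta\|\lesssim\kappa X^2$, that $\|r\|_\infty\lesssim h\|\zeta\|_\infty+\kappa X^2$, and that $B\lesssim\kappa X^4$. The second bound gives the condition for success. Lemma 5 now yields
$$|\Delta|\lesssim X^{10}\big(h^3k\|\zeta\|_\infty+h^4k^{3/2}\big),$$
and taking expectations proves (2.4). ∎

## B Deferred Details of Section 3.2

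### B.1 The heavy interval

Let $g_0(u)=u^{-2}+(1-u)^{-2}$ and $\phi(u)=\int_{1/2}^u\sqrt{g_0}$. On $I_M$, use the normalized velocity $w=v/\sqrt{Mg_0(u)}$. Dividing (2.1) by $M$ shows that, in the variables $(u,w)$, a step of size $h$ on $I_M$ is a step of size $\hat h=h/\sqrt M$ on the plain interval.

Let $W=10\sqrt{\log m}$, and suppose that $|w|\le W$ and $\hat hW\le c$. By Lemma 6 in dimension one, the step succeeds with $\|r\|\lesssim\hat hW$ and $B\lesssim\hat h^2W^2$. Along the step, $g_0$ changes by a factor $1+O(\hat hW)$. So (2.2) and Lemma 5 give
$$\phi(u')-\phi(u)=\hat hw+O(\hat h^2W^2),\qquad w'=w+O(\hat hW^2),\qquad|\Delta_u|\lesssim\hat h^3W^5,\tag{B.1}$$
where $\Delta_u$ is the energy error of this factor. Also $|u'-u|\le\|r\|$. So for $h\le1$ and standard Gaussian $w$, Lemma 6 gives
$$\mathbb E\big[(u'-u)^2;\ \Delta_u<\infty\big]\lesssim h^2/m.\tag{B.2}$$

**Proof of Lemma 7.** We may assume $T\ge1$. The hypothesis gives $T\hat h^2W^2/\gamma\lesssim c$, so $\hat hW$ is small.

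First consider the chain whose filter ignores the heavy interval. Its acceptance indicators $\alpha_t$ are independent of the initial velocity and the noise of that interval. Condition on them.

Let $w_t$ be the normalized velocity after the $t$th refreshment. Define $\hat w_t$ with the same noise and flips, but with $w'=w$ in accepted steps. The $\hat w_t$ are standard Gaussians with covariances $\pm\beta^{|t-t'|/2}$. With probability $1-o(1)$, all of them have absolute value at most $W/2$.

On that event, (B.1) and induction give
$$|w_t-\hat w_t|\lesssim\hat hW^2\sum_{j<t}\beta^{j/2}\lesssim\hat hW^2\min(T,1/\gamma)\le\hat hW^2\sqrt{T/\gamma}.$$
For small $c$ this keeps $|w_t|\le W$, which continues the induction. Therefore
$$\phi(u_T)-\phi(u_0)=\hat h\sum_{t\le T}\alpha_t\hat w_t+O(T\hat h^2W^2/\gamma).$$
The first term has mean zero and variance $O(\hat h^2T/\gamma)$. Since $\phi'\ge1$, taking $c$ small gives $|u_T-u_0|\le0.1$ with probability at least $0.995$.

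Now run the true chain with the same noise and filter variables. While the chains agree and $|w_t|\le W$, their next decisions differ with probability at most $|\Delta_u|$. The total is $O(T\hat h^3W^5)=O(\hat hW^3)=o(1)$. ∎

### B.2 Proof of Lemma 8

Let $\mathsf N$ be the Metropolis operator for the involution of Lemma 4, and let $\mathsf R$ negate the velocity. The transition operator is $\mathsf{ONR}$. Here $\mathsf N$ is a self-adjoint contraction, $\mathsf R$ is a self-adjoint isometry, and the Ornstein–Uhlenbeck operator satisfies $0\preceq\mathsf O\preceq I$.

Put $f_t=(\mathsf{ONR})^tF$ and $\psi_t=\mathsf Rf_t$. With norms in $L^2(\mu)$,
$$d_t:=\|f_t\|^2-\|f_{t+1}\|^2=\langle\psi_t,(I-\mathsf N^2)\psi_t\rangle+\langle\mathsf N\psi_t,(I-\mathsf O^2)\mathsf N\psi_t\rangle.$$
Both terms are nonnegative, and $\sum_td_t\le\|F\|^2$. Since $\mathsf RF=F$,
$$\langle F,f_t-f_{t+1}\rangle=\langle F,(I-\mathsf N)\psi_t\rangle+\langle F,(I-\mathsf O)\mathsf N\psi_t\rangle.$$
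By Cauchy–Schwarz and $I-\mathsf O\preceq I-\mathsf O^2$, the second term is at most $\langle F,(I-\mathsf O)F\rangle^{1/2}d_t^{1/2}$. By Cauchy–Schwarz again, the first is at most
$$\big\langle F,(I-\mathsf N)(I+\mathsf N+T^{-1}I)^{-1}F\big\rangle^{1/2}\,\big(d_t+2\|F\|^2/T\big)^{1/2}.$$

Where the step fails, $\mathsf N$ is the identity. On each pair exchanged by the involution, it is a two-state chain with jump probabilities $1$ and $e^{-|\Delta|}$. Its nontrivial eigenvalue there is $-e^{-|\Delta|}$. Counting each pair from its lower-energy end shows that the last inner product is at most $Q_T(F)$.

Sum over $t<T$ and apply Cauchy–Schwarz to the sum. The left side telescopes to $\langle F,F-f_T\rangle=\frac12\mathbb E(F_T-F_0)^2$. ∎

### B.3 Proof of Lemma 9

**One plain interval.** The unit vector spanning the range of $A_u$ is
$$a(u)=\frac{(1-u,-u)}{\sqrt{u^2+(1-u)^2}},$$
which is smooth up to $u=0$. Write $r=\theta a$. The step equation is $a\cdot(q(\theta a)-\frac{h^2}2a^2)=hw$. By the implicit function theorem, $\theta/h$ is smooth in $(h,u,w)$ near $\{0\}\times\{0\}\times[1,2]$.

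The change in $V$ is $\log\|a/(1+r)\|$, and the new unit vector is $a/(1+r)$ normalized. So $\Delta$ is smooth there too. It is $O(h^3)$ by Lemmas 5 and 6. Thus $\Delta/h^3$ extends smoothly to small $h,u\ge0$.

At $u=0$ we have $q(\theta)=hw+h^2/2$ and $w'=w+h$. Hence
$$\Delta=q(\theta)-\log(1+\theta)=-h^3w^3/3+O(h^4).$$
So there is $h_0$ such that, for all $h,u\le h_0$, the map $w\mapsto\Delta/h^3$ is $C$-Lipschitz on $[1,2]$ and its image contains $[-2,-1]$. Consequently, for $h\le h_0$, the stationary law of $\Delta$ dominates a constant multiple of the uniform law on $[-2h^3,-h^3]$.

**Small steps.** There are at least $k/3$ independent plain intervals in $\mathcal M_1$. Write each energy error as a mixture with this uniform component. Except with probability $e^{-ck}$, at least $ck$ of them use it. A sum of $j$ independent uniform variables on unit intervals has density $O(j^{-1/2})$, by Fourier inversion.

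Condition on the mixture choices, the remaining errors, and the states of $I_M$ and $\mathcal C$. Outside the exceptional event, the total error is either infinite or has density $O(1/(h^3\sqrt k))$. The exceptional event is independent of $I_M$. Since
$$\int_0^\infty\frac{e^{-t}\,dt}{1-e^{-t}+1/T}=\log(1+T),$$
the bound (B.2) gives
$$Q_T(u-\tfrac12)\lesssim\frac{h^2}m\Big(\frac{\log(1+T)}{h^3\sqrt k}+Te^{-ck}\Big).$$
Apply Lemma 8 to $F=u-\frac12$, which $\mathsf O$ fixes.

**Large steps.** On admissible steps $|q|\le3/4$. For $h\ge h_0$, success on a plain interval therefore confines $w$ to an interval of length at most $4/h_0$. This has probability at most $1-c$, independently for each plain interval. ∎

### B.4 Proof of Lemma 10

On $\mathcal C$, put $c_j=(\tau+y_j)^{-2}$. Taking a Schur complement gives
$$\det g=S\prod_{j\le\ell}\big(g_0(y_j)+c_j\big),\qquad S=g_0(\tau)+\sum_j\frac{c_jg_0(y_j)}{c_j+g_0(y_j)}.$$
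We have $c_j\le\min(g_0(\tau),g_0(y_j))$, so $g_0(\tau)\le S\le(\ell+1)g_0(\tau)$. Define
$$G(\tau)=\tfrac12\int_0^1\log\big(g_0(y)+(\tau+y)^{-2}\big)\,dy.$$
The integrand decreases in $\tau$. Restricting its derivative to $y\in[\frac14,\frac34]$ shows that $G'\le-c$ on $(0,1)$.

Given $\tau$, the terms $\log(g_0(y_j)+c_j)$ are independent with bounded variance, because $\log g_0\in L^2(0,1)$. The other factors and the kinetic energy have total variance $O(k)$, and $\|\log S\|_{L^2}\lesssim\log k$. Thus
$$H=\text{const}+\ell G(\tau)+Y,\qquad\mathbb EY^2\lesssim k.$$
It follows that $F=H-\mathbb EH$ has $\|F\|_{L^2}\lesssim k$, and that
$$\mathbb E(\tau_T-\tau_0)^2\lesssim k^{-2}\,\mathbb E(F_T-F_0)^2+k^{-1}.$$

The kinetic energy $K$ is independent of $x$ and has variance $k/2$. It satisfies $\mathsf O(K-\frac k2)=\beta(K-\frac k2)$. Hence $\langle F,(I-\mathsf O)F\rangle=\gamma k/2$.

Since $t^2/(e^t-1)\le\min(1,t)$ for $t>0$,
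$$Q_T(F)\le\mathbb E[\min(1,|\Delta|);\,\Delta<\infty]\lesssim h^3k^{3/2}.$$
The last bound follows from (2.4) when $h\le k^{-1/4}$, and is trivial otherwise. Lemma 8 finishes the proof. ∎

## C Deferred Details of Section 3.3

**Proof of Lemma 11.** Put $\kappa=h^2\sqrt n$ and $\omega=hn^{1/9}$. Since $h\ge n^{-3/8}$,
$$n^{-1/2}\le\omega\le n^{-1/72}\kappa,\qquad h^2\le\omega\kappa.$$
By (G), we may assume $X\le4$ and $h\|\zeta\|_\infty\lesssim\omega$. Suppose the step succeeds.

**Geometry at the center.** Give index $0$ to the row $\tau>0$. Call the copies of $\tau<1$ the base rows, and label the side rows $j\pm$.

The $\tau$-column of $A_x$ is proportional to $(1,\alpha)$. The entries of $\alpha$ are $\tau_*/(1+\tau_*)$ on side rows and $-\tau_*/(1-\tau_*)$ on base rows, so $\|\alpha\|^2=1+\frac1{2n}$. The $y_j$-column is supported on rows $j\pm$, where it is proportional to $(1,-1)$. The columns are orthogonal. Hence
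$$P=P_y+ee^\top,\qquad e=(1,\alpha)/\sqrt{1+\|\alpha\|^2},$$
where $P_y$ projects onto the $y$-columns. In particular, $\sigma_{j+}=\sigma_{j-}\ge\frac12$, and $\sigma_i=O(1/n)$ on base rows.

**Only one slack changes much.** Let $\eta=r_0\in[-\frac23,2]$. On base rows $r_i=O(n^{-1/2})$, and also $r_{j+}+r_{j-}=O(n^{-1/2})$. The $y_j$-component of (2.1) says
$$q(r_{j+})-q(r_{j-})=h(\zeta_{j+}-\zeta_{j-}).$$
Since $q'\ge1/16$, we get $\max_{i\ne0}|r_i|\lesssim\omega$.

Let $p=\sum_{i\ne0}\alpha_ib_i$. On the admissible range,
$$r-q(r)=\frac{r^2(4+6r+r^2)}{(2+r)^3}\ge0.$$
So $b_0\ge0$, and the side rows contribute at least $c\kappa$ to $p$. The base rows contribute $O((1+h^2)n^{-1/2})=o(\kappa)$. Row $0$ of (2.2) is
$$\eta=h\zeta_0+\frac{b_0+p}{1+\|\alpha\|^2}.\tag{C.1}$$
Thus $\eta\gtrsim\kappa$. As $\eta\le2$, this forces $\kappa\lesssim1$, that is, $h\lesssim n^{-1/4}$.

Lemma 6 now gives $\|r\|_\infty,B,p\lesssim\kappa$. Equation (C.1) then gives
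$$p=\eta+q(\eta)+O(\omega).\tag{C.2}$$

**Reduction to one variable.** Let $\theta=1+\eta$ and $q=q(\eta)$. Dividing only row $0$ of $A_x$ by $\theta$ gives the projection $\hat P=P_y+\hat e\hat e^\top$, where the unit vector $\hat e$ is proportional to $(1/\theta,\alpha)$. By (R),
$$\|P'-\hat P\|\lesssim\omega,\qquad\|\sigma'-\sigma\|\le\|P'-\hat P\|_F+2\lesssim\omega\sqrt n.$$
By (A.2), the vector $b'-b$ with entry $0$ deleted has norm $O(\omega\kappa)$. Moreover, $b_0=\eta-q+O(h^2)$ and $b_0'=q-\eta/\theta+O(h^2)$. Since $P_y$ ignores entry $0$,
$$\|P'b'\|^2-\|Pb\|^2=\frac{\big(p+(q-\eta/\theta)/\theta\big)^2}{1+\theta^{-2}}-\frac{(p+\eta-q)^2}2+O(\omega\kappa^2).$$
For $|p|\lesssim\kappa$, the main expression has derivative $O(\eta^2+\eta|p|)=O(\kappa^2)$ in $p$. By (C.2), we may therefore replace $p$ by $\eta+q$ within the same error. Lemma 5 with $j=0$ also gives
$$\sum_{i\ne0}|\chi(r_i)|+h^2|\Gamma|\lesssim\omega\kappa^2.$$

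Put $\nu=1+\eta/2$, so that $q=\eta\theta/\nu^3$. Up to an error $O(\omega\kappa^2)$, equation (2.3) says that $2h^2\Delta$ equals
$$\begin{aligned}\chi(\eta)+\frac{\big(\eta+q+(q-\eta/\theta)/\theta\big)^2}{1+\theta^{-2}}-2\eta^2
&=4\eta^2\left[\frac{(1+\nu^{-2})^2}{1+\theta^{-2}}-1-\frac\theta{\nu^3}\right]\\
&=2\eta^3\cdot\frac{\nu^2(3-\nu)+\nu-1}{\nu^4(1+\theta^2)}.\end{aligned}$$
Since $1\le\nu\le2$, this is at least $c\eta^3\gtrsim\kappa^3$. The error is $o(\kappa^3)$. Hence $\Delta\gtrsim\kappa^3/h^2=h^4n^{3/2}$. ∎

## D A Matching Convergence Rate

We prove Theorem 3. Let $h=c_1k^{-3/8}$ and $\kappa=h^2\sqrt k$. By Lemma 6 and Markov's inequality, we can fix $c_1$ so small that two statements hold at every $x$:

- the step succeeds with $\|r\|_\infty\le1/4$ with probability at least $0.99$;
- the acceptance probability is at least $0.9$.

Constants below may depend on $c_1$. Note that $h^3k\le1$ and $h\sqrt{\log2k}\lesssim\kappa$.

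### D.1 One-step coupling

**Lemma 12.** *There is $c_2>0$ such that the transition laws from $x$ and $\tilde x$ are within total variation $1/4$ whenever $\|\tilde x-x\|_{g(x)}\le c_2h$.*

*Proof.* Let $x_\lambda=x+\lambda\xi$, with $\|\xi\|_{g(x)}=1$ and $0\le\lambda\le c_2h$. Fix an endpoint $y$, and evaluate $r,P,\sigma,b$ for the step from $x_\lambda$ to $y$. Put
$$\rho=A_{x_\lambda}\xi,\qquad f=q(r)-\tfrac{h^2}2\sigma=r-b.$$
Then $\|\rho\|\le2$. Let $\mathcal G$ be the set of $y$ for which, at $\lambda=0$,
$$\|r\|_\infty\le\min(\tfrac14,C\kappa),\qquad\|r\|_4^2\le C\kappa,\qquad\|r\|\le Ch\sqrt k,\qquad|f\cdot\rho|\le Ch.$$
At $\lambda=0$ we have $f\cdot\rho=h\zeta\cdot\rho$, and $\zeta\cdot\rho$ is standard Gaussian. With Lemma 6, this gives $p_x(\mathcal G)\ge0.98$ for large $C$.

Fix $y\in\mathcal G$, and let dots denote derivatives in $\lambda$. We have $\dot r=-(1+r)\rho$ and $\dot\rho=-\rho^2$, and (R) gives $\|\dot\sigma\|\lesssim1$. Since $(1+r)q'(r)=1+O(r^2)$,
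$$\dot f=-\rho+O(r^2)\rho-\tfrac{h^2}2\dot\sigma.$$
So $\|\dot r\|$ and the derivative of $f\cdot\rho$ are $O(1)$. For small $c_2$, the step stays admissible along the segment, and the four bounds persist with larger constants. As $Pf=r-Pb$, we also have $\|b\|,\|Pf\|_\infty\lesssim\kappa$ and $\|Pf\|\lesssim h\sqrt k$.

By (A.1),
$$\log p_{x_\lambda}(y)=\text{const}+\log J-V-\frac{\|Pf\|^2}{2h^2}.$$

*The kinetic term.* Using the formula for $\dot P$ and $(I-P)f=-(I-P)b$,
$$\begin{aligned}\frac12\frac d{d\lambda}\|Pf\|^2&=Pf\cdot\dot f+(\rho\,Pf)\cdot(I-P)b\\
&=-f\cdot\rho+O\Big(\|Pf\|_\infty\big(\|r\|_4^2+\|b\|\big)+h^2\|Pf\|\Big)\\
&=O(h+\kappa^2+h^3\sqrt k)=O(h).\end{aligned}$$

*The determinants.* The weight $q'(r_i)/s_i^2$ in $J$ has logarithmic derivative $-\rho_i(1+O(r_i))$, because $q''(0)=-1$. Let $\hat\sigma$ be the leverage scores for these weights. By (R), $\|\hat\sigma-\sigma\|\lesssim\kappa\sqrt k$. Since $\dot V=-\sigma\cdot\rho$,
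$$\frac d{d\lambda}(\log J-V)=(\sigma-\hat\sigma)\cdot\rho+O(\kappa\sqrt k)=O(h^2k)=O(1/h).$$

Together these give $|\frac d{d\lambda}\log p_{x_\lambda}(y)|\lesssim1/h$. For small $c_2$, we get $p_{\tilde x}\ge0.99\,p_x$ on $\mathcal G$. The two proposals therefore share mass at least $0.97$. Each filter removes at most $0.1$, which leaves more than $3/4$. ∎

### D.2 Conductance

We finish as in the analysis of the Dikin walk [7]. Let the chord through $x,y$ meet the boundary at $z_1,z_2$, in the order $z_1,x,y,z_2$. The cross-ratio distance satisfies
$$d(x,y)=\frac{\|x-y\|\,\|z_1-z_2\|}{\|z_1-x\|\,\|y-z_2\|}\ge\|A_x(y-x)\|_\infty\ge\frac{\|y-x\|_{g(x)}}{\sqrt m}.$$
Lovász [14] proved that $\pi(S_3)\ge d(S_1,S_2)\,\pi(S_1)\,\pi(S_2)$ for every measurable partition $S_1,S_2,S_3$ of a convex body with uniform measure $\pi$.

Given a set $S$, let $S_1\subseteq S$ and $S_2\subseteq S^c$ consist of the points that cross to the other side with probability less than $1/4$. Let $S_3$ be the rest. Lemma 12 gives $d(S_1,S_2)\ge c_2h/\sqrt m$. By reversibility, the flow out of $S$ is at least $\pi(S_3)/8$.

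Either $S_3$ contains half the mass of $S$ or of $S^c$, or Lovász's inequality gives $\pi(S_3)\gtrsim(h/\sqrt m)\,\pi(S)\pi(S^c)$. So the conductance is $\Omega(h/\sqrt m)$.

The spectral gap of a reversible chain is at least a constant times its squared conductance [11]. It is therefore $\Omega(h^2/m)=\Omega(1/(mk^{3/4}))$. From a $\Lambda$-warm start, the lazy chain is within total variation $\sqrt\Lambda\,(1-\mathrm{gap}/2)^T$ of $\pi$ after $T$ steps. This proves Theorem 3. ∎

## References

[1] M. Betancourt. Diagnosing suboptimal cotangent disintegrations in Hamiltonian Monte Carlo. arXiv:1604.00695, 2016.

[2] N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.

[3] N. Bou-Rabee. Persistence pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781, 2026.

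[4] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 2008.

[5] K. Gatmiry, J. Kelner, and S. S. Vempala. Sampling with barriers: Faster mixing via Lewis weights. arXiv:2303.00480, 2023.

[6] A. Gu, B. Shi, K. Tian, and H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.

[7] R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Mathematics of Operations Research*, 2012.

[8] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 1986.

[9] Y. Kook, Y. T. Lee, R. Shen, and S. S. Vempala. Sampling with Riemannian Hamiltonian Monte Carlo in a constrained space. *NeurIPS*, 2022. arXiv:2202.01908.

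[10] Y. Kook, Y. T. Lee, R. Shen, and S. S. Vempala. Condition-number-independent convergence rate of Riemannian Hamiltonian Monte Carlo with numerical integrators. arXiv:2210.07219, 2022.

[11] G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Transactions of the AMS*, 1988.

[12] Y. T. Lee, R. Shen, and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.

[13] Y. T. Lee and S. S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. *STOC*, 2018.

[14] L. Lovász. Hit-and-run mixes fast. *Mathematical Programming*, 1999.

[15] J. E. Marsden and M. West. Discrete mechanics and variational integrators. *Acta Numerica*, 2001.

[16] M. Noble, V. De Bortoli, and A. Durmus. Unbiased constrained sampling with self-concordant barrier Hamiltonian Monte Carlo. arXiv:2210.11925, 2022. (Explains why the implicit solver must be an involution, as in Lemma 4.)

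[17] S. Oberdörster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305, 2026.

[18] L. Riou-Durand and J. Vogrinc. Metropolis adjusted Langevin trajectories: a robust alternative to Hamiltonian Monte Carlo. arXiv:2202.13230, 2022.

[19] G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *Journal of the Royal Statistical Society B*, 1998.
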